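# Weighted Gradient Tracking: Necessary and Sufficient Conditions for Convergence and the Attainable Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted gradient tracking multiplies each local gradient by a vanishing weight before it enters the tracker. The existing convergence theorem for this method requires strongly convex local functions, small step sizes, and one monotone weight sequence shared by all agents, and it gives no rate. We allow every agent its own, possibly non-monotone, weights and obtain a necessary and sufficient condition for convergence. The condition suffices for step sizes of any magnitude, nonconvex local functions whose sum satisfies a secant inequality, and jointly connected directed graphs. It is already necessary for quadratics on any prescribed strongly connected graph. The same quantity determines the worst-case rate, which is of order exactly $1/k$ for the common weights $k^{-b}$, $0<b<1$. Among monotone rates bounded below by a power of $k$, the attainable ones are precisely the non-summable ones. Finally, we show that whenever the convergence condition holds, the transmitted messages reveal every local gradient at the optimum.

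## 1 Introduction

In distributed optimization, agents minimize a sum of private functions by exchanging messages with their neighbors. Xie, Liu and Chai (2025) observed that the messages of gradient tracking disclose the local gradients at the optimum. They proposed weighted gradient tracking (WGT), in which the gradients are multiplied by a weight $\lambda_k\to0$. Their Theorem 1 states that WGT converges on a fixed strongly connected graph if the local functions are smooth and strongly convex, the step sizes are small enough, and $\sum_k\lambda_k=\infty$. The proof takes $\lambda_k$ to be nonincreasing. No rate is given, and agent-dependent weights are left as an open problem. Three lines of earlier work bear on these questions.

The first concerns tracking with constant step sizes. The AB/Push-Pull method converges linearly for strongly convex problems when the steps are small (Pu et al., 2021; Saadatniaki et al., 2020; Nedić et al., 2022). Wang, He, Alghunaim and Yuan (2026) analyzed its stochastic version on periodic networks. They corrected the network average by the solution of a Poisson equation and showed that time variation can destroy linear speedup. Our Lemma 2 adapts their correction to aperiodic networks and weighted gradients. These works have no vanishing weights, so their trackers are not persistently perturbed at the optimum.

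The second concerns decaying or uncoordinated step sizes. Wang, Lin, Ren and Song (2018) removed square summability for the distributed subgradient method. Wang and Nedić (2024) used agent-dependent, time-varying steps for privacy, under summability requirements that involve the mismatch between agents. These are sufficient conditions for other algorithms.

The third is stochastic approximation. The window condition of Kushner and Clark (1978) is necessary and sufficient for convergence under additive noise (Wang, Chong and Kulkarni, 1996), and it has a counterpart for rates (Chong, Wang and Kulkarni, 1999). We borrow the idea of measuring perturbations over windows of unit accumulated step size. In WGT, however, the perturbation arises from the interaction of the weights with the network, so one must also determine which perturbations a network can produce.

The contributions of this paper are as follows.

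1. We characterize the vanishing weights for which WGT always converges (Theorem 1). Over each window of unit accumulated weight, the total variation of the weights and their total mismatch must tend to zero. For constant mixing matrices and step sizes, a strictly weaker condition is necessary and sufficient. This contains the theorem of Xie et al., removes its step-size bound, weakens its convexity and connectivity assumptions, and settles convergence for agent-dependent weights.
2. We prove matching upper and lower rates (Theorem 2) and determine which rates some choice of weights can guarantee (Theorem 3). For example, an error $O(1/(k\log k))$ can be guaranteed, whereas $O(1/(k\log^2k))$ cannot.
3. We give an explicit estimator that recovers each local gradient at the optimum under the same conditions (Theorem 4). Thus neither common nor agent-dependent vanishing weights remove the leakage that motivated WGT.

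Section 2 describes the problem and the algorithm. Sections 3 and 4 treat convergence and privacy. Section 5 works out examples, and Section 6 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $e_j$ for the $j$-th unit vector of $\mathbb R^n$. Vectors in $\mathbb R^n$ are columns and vectors in $\mathbb R^p$ are rows. The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for stacked $n\times p$ variables, and spectral for the $n\times n$ matrices acting on them. An edge $(j,i)$, $j\ne i$, means that $j$ sends to $i$. We put $A_{m,k}=A_{m-1}\cdots A_k$ and $A_{k,k}=I$, and similarly for $B$. The letter $C$ denotes finite constants that may depend on the problem data and the weights, but not on iteration indices.

## 2 Problem Formulation and Algorithm

### 2.1 Problem Formulation

A network of $n\ge2$ agents solves
$$\min_{x\in\mathbb R^p}f(x)=\sum_{i=1}^nf_i(x).\tag{1}$$
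At iteration $k$, the agents use a directed graph $\mathbb G_k=([n],\mathcal E_k)$, mixing matrices $A_k,B_k$, and step sizes $D_k=\operatorname{diag}(\alpha_{1,k},\dots,\alpha_{n,k})$.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2.** There are $x^*$ and $\mu>0$ such that $\nabla f(x^*)=0$ and $\langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$.

**Assumption 3.** For some $N$, the union of any $N$ consecutive graphs is strongly connected. Each $A_k$ is row-stochastic and each $B_k$ is column-stochastic. For some $a>0$, their $(i,j)$ entries are at least $a$ if $i=j$ or $(j,i)\in\mathcal E_k$, and are zero otherwise.

**Assumption 4.** The step sizes are nonnegative, and $\underline\alpha\le\max_i\alpha_{i,k}\le\overline\alpha$ for some $0<\underline\alpha\le\overline\alpha<\infty$.

Assumption 2 makes $x^*$ the unique minimizer. It holds if $f$ is strongly convex, and it does not require any $f_i$ to be convex. No relation is imposed between $\overline\alpha$ and the other parameters.

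### 2.2 Weighted Gradient Tracking with Heterogeneous Weights

Let $\mathbf x^k,\mathbf y^k,\nabla F(\mathbf x^k)\in\mathbb R^{n\times p}$ have rows $x_i^k,y_i^k,\nabla f_i(x_i^k)$. The algorithm is
$$\begin{aligned}
\mathbf x^{k+1}&=A_k(\mathbf x^k-D_k\mathbf y^k),\\
\mathbf y^{k+1}&=B_k\mathbf y^k+\Lambda_{k+1}\nabla F(\mathbf x^{k+1})-\Lambda_k\nabla F(\mathbf x^k),
\end{aligned}\tag{2}$$
with $\mathbf y^1=\Lambda_1\nabla F(\mathbf x^1)$. Xie et al. (2025) treat the case of a fixed graph, constant $D_k$, and $\Lambda_k=\lambda_kI$. We measure the error by $E_k=\|\mathbf x^k-\mathbf 1x^*\|$.

**Definition 1.** A *schedule* is a sequence $\Lambda_k=\operatorname{diag}(\lambda_{1,k},\dots,\lambda_{n,k})$ with $\lambda_{i,k}\ge0$ and $\Lambda_k\to0$. An *instance* consists of functions, graphs, mixing matrices and step sizes satisfying Assumptions 1–4, together with $\mathbf x^1$. It is *static* if $A_k,B_k,D_k$ do not depend on $k$.

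For the lower bounds, fix any strongly connected graph $\mathbb G=([n],\mathcal E)$ and any $D=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ with positive entries, however small. Let $\mathcal Q$ be the class of instances with
$$\mathbb G_k=\mathbb G,\qquad D_k=D,\qquad p=1,\qquad f_i(x)=\tfrac\kappa2x^2+g_ix\quad(0<\kappa\le1).$$
These instances satisfy Assumptions 1–5 of Xie et al. (2025).

## 3 Convergence Analysis

Define
$$\lambda_k=\frac1n\sum_i\lambda_{i,k},\qquad T_k=\sum_{s<k}\lambda_s,\qquad G=\nabla F(\mathbf 1x^*),$$
and let $\mathbf u^k=\Lambda_k\nabla F(\mathbf x^k)$ and $\mathbf v^k=\mathbf u^k-\Lambda_kG$. Optimality, column stochasticity and smoothness give, respectively,
$$\mathbf 1^TG=0,\qquad \mathbf 1^T\mathbf y^k=\mathbf 1^T\mathbf u^k,\qquad\|\mathbf v^k\|\le nL\lambda_kE_k.\tag{3}$$

We use no result of Xie et al. (2025). In particular, their Lemma 8(b), which bounds $\sum_{i\le k}\prod_{j=i+1}^k(1-c\lambda_j)$, is not available when $\lambda_k\to0$: for every fixed $J$, each of the last $J$ terms tends to $1$.

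### 3.1 Basic Definitions and Lemmas

**Definition 2.** Put $\varepsilon_k=\|\Lambda_{k+1}-\Lambda_k\|+\|\Lambda_k-\lambda_kI\|$. If $T_k\to\infty$, let $k^+$ be the least $m>k$ with $T_m-T_k\ge1$, and define
$$\omega_k=\sum_{s=k}^{k^+-1}\varepsilon_s,\qquad
\omega_k^0=\max_{k<m\le k^+}\Big(\|\Lambda_m-\Lambda_k\|+\Big\|\sum_{s=k}^{m-1}(\Lambda_s-\lambda_sI)\Big\|\Big).\tag{4}$$

Both quantities depend only on the schedule, and $\varepsilon_k\le\omega_k^0\le\omega_k$. The second allows cancellation within a window, while the first does not.

We start with a standard mixing estimate (cf. Nedić et al., 2022).

**Lemma 1.** There are $\rho\in(0,1)$, $\eta>0$, and stochastic vectors $\phi_k,\pi_k$ with entries at least $\eta$, such that $\phi_{k+1}^TA_k=\phi_k^T$, $\pi_{k+1}=B_k\pi_k$, and
$$\|A_{m,k}-\mathbf 1\phi_k^T\|+\|B_{m,k}-\pi_m\mathbf 1^T\|\le C\rho^{m-k}\qquad(m\ge k).\tag{5}$$
For a static instance, $\phi_k$ and $\pi_k$ can be taken constant.

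**Proof.** The set of agents reached from a given agent never shrinks, and it grows every $N$ iterations until it is $[n]$. Hence a product of $(n-1)N$ consecutive matrices has all entries at least $a_0=a^{(n-1)N}$. Such a product of the $A_k$ contracts $\max_i\xi_i-\min_i\xi_i$ by the factor $1-na_0$. Such a product of the $B_k$ contracts the $\ell_1$ norm of zero-sum vectors by the same factor. Single factors do not increase these quantities.

The ranges of each column of $A_{m,k}$ are therefore nested and shrink geometrically as $m$ grows. Their limits define $\phi_k\ge a_0\mathbf 1$, and $A_{m,k}=A_{m,k+1}A_k$ gives its recursion. Next take $\pi_k=B_{k,1}\mathbf 1/n\ge a_0\mathbf 1/n$, and use $B_{m,k}-\pi_m\mathbf 1^T=B_{m,k}(I-\pi_k\mathbf 1^T)$. In the static case, use the Perron vectors instead. ∎

Set
$$\theta_k=\phi_k^TD_k\pi_k,\qquad h_k^T=\sum_{m\ge k}\phi_m^TD_m(B_{m,k}-\pi_m\mathbf 1^T).$$
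Then $\eta^2\underline\alpha\le\theta_k\le\overline\alpha$, and $h_k$ is bounded by (5). Both are constant for a static instance. Separating the term $m=k$ gives the Poisson equation
$$\phi_k^TD_k=\theta_k\mathbf 1^T+h_k^T-h_{k+1}^TB_k.\tag{6}$$

**Lemma 2.** Let $\phi_k,\theta_k,h_k$ be any sequences satisfying (6) and $\phi_{k+1}^TA_k=\phi_k^T$. Define
$$\begin{aligned}
w^k&=\phi_k^T\mathbf x^k-h_k^T(\mathbf y^k-\mathbf v^k),\\
c_k&=\Lambda_k(\theta_k\mathbf 1+h_k-h_{k+1}),\\
\beta_k&=\theta_k(\Lambda_k-\lambda_kI)\mathbf 1+(\Lambda_{k+1}-\Lambda_k)h_{k+1}.
\end{aligned}$$
Then
$$w^{k+1}=w^k-c_k^T(\nabla F(\mathbf x^k)-G)-\beta_k^TG,\tag{7}$$
$$c_k=\theta_k\lambda_k\mathbf 1+\beta_k+\Lambda_kh_k-\Lambda_{k+1}h_{k+1}.\tag{8}$$

**Proof.** By (2), $\phi_{k+1}^T\mathbf x^{k+1}=\phi_k^T\mathbf x^k-\phi_k^TD_k\mathbf y^k$. Substituting (6), (3) and $B_k\mathbf y^k=\mathbf y^{k+1}-\mathbf u^{k+1}+\mathbf u^k$ gives
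$$\phi_{k+1}^T\mathbf x^{k+1}-h_{k+1}^T\mathbf y^{k+1}=\phi_k^T\mathbf x^k-h_k^T\mathbf y^k-\theta_k\mathbf 1^T\mathbf u^k-h_{k+1}^T(\mathbf u^{k+1}-\mathbf u^k).$$
Now write $\mathbf u^k=\Lambda_kG+\mathbf v^k$ and use $\mathbf 1^TG=0$ to obtain (7). Identity (8) follows by expanding its right side. ∎

In Lemmas 3 and 4 we use the sequences constructed before (6). To treat both settings together, let $\Omega_k$ stand for $\omega_k$, or for $\omega_k^0$ when the instance is static. In the latter case,
$$\sum_{s=k}^{m-1}\beta_s=\theta\sum_{s=k}^{m-1}(\Lambda_s-\lambda_sI)\mathbf 1+(\Lambda_m-\Lambda_k)h.$$
Thus, in both cases,
$$\varepsilon_k\le\Omega_k,\qquad\Big\|\sum_{s=k}^{m-1}\beta_s\Big\|\le C\Omega_k\qquad(k\le m\le k^+).\tag{9}$$

**Lemma 3.** With $\rho_1=\sqrt\rho$,
$$\|\mathbf y^k\|+\|\mathbf x^k-\mathbf 1w^k\|\le C\rho_1^k+C\sum_{s=1}^k\rho_1^{k-s}(\lambda_sE_s+\varepsilon_s).\tag{10}$$

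**Proof.** With $\mathbf u^0=0$, unrolling (2) gives
$$\mathbf y^k=\pi_k\mathbf 1^T\mathbf u^k+\sum_{s=1}^k(B_{k,s}-\pi_k\mathbf 1^T)(\mathbf u^s-\mathbf u^{s-1}).\tag{11}$$
By (3), $\|\mathbf 1^T\mathbf u^k\|\le C(\lambda_kE_k+\varepsilon_k)$. For $s\ge2$,
$$\|\mathbf u^s-\mathbf u^{s-1}\|\le C(\lambda_sE_s+\lambda_{s-1}E_{s-1}+\varepsilon_{s-1}).$$
Hence (5) gives the bound for $\mathbf y^k$, even with $\rho$ in place of $\rho_1$. Next,
$$\mathbf x^k-\mathbf 1\phi_k^T\mathbf x^k=(A_{k,1}-\mathbf 1\phi_1^T)\mathbf x^1-\sum_{s<k}(A_{k,s}-\mathbf 1\phi_s^T)D_s\mathbf y^s.$$
Insert the bound for $\mathbf y^s$ and use $(j+1)\rho^j\le C\rho_1^j$. Finally, $\|w^k-\phi_k^T\mathbf x^k\|\le C(\|\mathbf y^k\|+\|\mathbf v^k\|)$. ∎

The entries of $c_k$ can be negative, so one step of (7) need not contract. The next lemma obtains contraction over short windows.

**Lemma 4 (upper bound).** If $T_k\to\infty$ and $\Omega_k\to0$, there is $\gamma>0$ such that
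$$E_k\le C\max\Big\{\mathrm e^{-\gamma T_k},\ \max_{s\le k}\mathrm e^{-\gamma(T_k-T_s)}\Omega_s\Big\}.\tag{12}$$

**Proof.** By translation, assume $x^*=0$. Put $\nu=\mu\eta^2\underline\alpha$ and $\gamma=\min\{1,\nu/4\}$. Define the nondecreasing sequences
$$M_k=\max_{s\le k}\mathrm e^{\gamma T_s}\|w^s\|,\quad U_k=\max_{s\le k}\mathrm e^{\gamma T_s}E_s,\quad R_k=\max\{1,\max_{s\le k}\mathrm e^{\gamma T_s}\Omega_s\}.$$
The claim is that $U_k\le CR_k$.

We first reduce it to a bound on $M_k$. Since $\lambda_k\to0$, we have $\rho_1^{k-s}\mathrm e^{T_k-T_s}\le C\rho_1^{(k-s)/2}$ for $s\le k$, and $\sum_{s\le k}\rho_1^{(k-s)/2}\lambda_s\to0$. Thus (10) implies
$$\mathrm e^{\gamma T_k}\|\mathbf x^k-\mathbf 1w^k\|\le o(1)U_k+CR_k.\tag{13}$$
For all large $k$, it follows that $\mathrm e^{\gamma T_k}E_k\le\sqrt nM_k+U_k/2+CR_k$. Take maxima and absorb the finitely many earlier indices using $R_k\ge1$. This gives $U_k\le C(M_k+R_k)$ for all $k$.

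Next fix $0<\tau<\min\{1/2,1/\nu\}$. Until $\tau$ is chosen, the constants $C$ do not depend on it, and $o(1)$ refers to $m\to\infty$ with $\tau$ fixed. For large $m$, let $k$ be the largest index with $T_m-T_k\ge\tau$. Then $k\to\infty$ as $m\to\infty$, and eventually
$$\tau\le T_m-T_k\le\tau+\lambda_k\le2\tau<1.$$
In particular, $m<k^+$. Put $P=\mathrm e^{-\gamma T_m}(M_m+R_m)$ and $V=\mathrm e^{-\gamma T_m}R_m$. Uniformly for $k\le s\le m$, the preceding bounds give
$$E_s+\|w^s\|\le CP,\qquad\Omega_k\le CV,\qquad\|\mathbf x^s-\mathbf 1w^s\|\le o(1)P+CV.$$
Summing (7) and using $\|c_t\|\le C\lambda_t$ and (9), we get $\|w^s-w^k\|\le C\tau P+CV$. Therefore
$$\|\mathbf x^s-\mathbf 1w^k\|\le(C\tau+o(1))P+CV.$$

Let $\vartheta=\sum_{s=k}^{m-1}\theta_s\lambda_s$, so that $\mu\vartheta\ge\nu\tau$ and $\vartheta\le C\tau$. By (8), (9), $\Omega_k\to0$ and $\Lambda_k\to0$,
$$\sum_{s=k}^{m-1}c_s=\vartheta\mathbf 1+o(1).$$
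Sum (7) from $k$ to $m-1$ and replace each $\nabla F(\mathbf x^s)$ by $\nabla F(\mathbf 1w^k)$. The last two displays, Assumption 1 and (9) yield
$$\|w^m-w^k+\vartheta\nabla f(w^k)\|\le(C\tau^2+o(1))P+CV.$$
By Assumptions 1 and 2,
$$\|w^k-\vartheta\nabla f(w^k)\|\le(1-2\mu\vartheta+n^2L^2\vartheta^2)^{1/2}\|w^k\|\le(1-\nu\tau+C\tau^2)\|w^k\|.$$
Since $(1-\nu\tau)\mathrm e^{2\gamma\tau}\le\mathrm e^{-\nu\tau/2}$, we conclude that
$$\mathrm e^{\gamma T_m}\|w^m\|\le(\mathrm e^{-\nu\tau/2}+C\tau^2+o(1))M_m+CR_m.$$

Choose $\tau$ with $\mathrm e^{-\nu\tau/2}+C\tau^2<1$. The coefficient of $M_m$ is then at most some $\zeta<1$ for all $m\ge m_0$. Taking maxima gives $M_K\le M_{m_0}+\zeta M_K+CR_K$. Hence $M_K\le CR_K$, and so $U_K\le CR_K$. ∎

For the converse, we prescribe $h_k$ and construct mixing matrices on $\mathbb G$ that realize it. Define
$$d=D^{-1}\mathbf 1,\qquad\theta_0=1/\mathbf 1^Td,\qquad g^j=ne_j-\mathbf 1,\qquad q=Dg^1,$$
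$$\delta_{j,k}=\mathbf 1^T\Lambda_kg^j=n(\lambda_{j,k}-\lambda_k),\qquad\psi_{j,k}=q^T\Lambda_kg^j.$$
Note that $q^Td=0$. Call a column-stochastic matrix $B$ *compatible* if it is positive exactly on the diagonal and at the entries $(i,j)$ with $(j,i)\in\mathcal E$. For such a matrix, put $\chi_B=\theta_0q^TBd$.

**Lemma 5 (test instances).** Let $B$ be compatible, and let $\bar\sigma>0$ be sufficiently small. For every $j\in[n]$ and every sequence $\sigma=(\sigma_k)$ in $[-\bar\sigma,\bar\sigma]$, there is an instance $\mathcal I(B,j,\sigma)\in\mathcal Q$ whose errors satisfy, for all $k\le m$,
$$\begin{aligned}
&\Big|\sum_{s=k}^{m-1}\big[\theta_0\delta_{j,s}+\sigma_{s+1}(\chi_B\delta_{j,s}+\psi_{j,s+1}-\psi_{j,s})\big]\Big|\\
&\qquad\le C\Big(E_k+E_{k+1}+E_m+E_{m+1}+\sum_{s=k}^{m-1}\lambda_sE_s\Big).
\end{aligned}\tag{14}$$
The instance is static if $\sigma$ is constant.

**Proof.** Take $B_k=B$ and set
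$$h_k=\sigma_kq,\qquad\theta_k=\theta_0+\chi_B\sigma_{k+1},\qquad\phi_k=D^{-1}(\theta_k\mathbf 1+h_k-B^Th_{k+1}).$$
Then (6) holds. Moreover, $\mathbf 1^T\phi_k=\theta_k/\theta_0-\sigma_{k+1}q^TBd=1$ and $\|\phi_k-\theta_0d\|\le C\bar\sigma$.

To construct $A_k$, consider the real matrices $W$ with $W_{ij}=0$ unless $(j,i)\in\mathcal E$. By connectivity, the linear map $W\mapsto W^T\mathbf 1-W\mathbf 1$ sends this space onto the zero-sum vectors. Let $S$ be a linear right inverse. Every edge lies on a directed cycle, so adding the indicator matrices of such cycles gives a matrix $W^0$ in the kernel that is positive on every edge. Scale it so that its row sums are at most $\theta_0\min_id_i/16$. Put
$$W_k=W^0+S(\phi_k-\phi_{k+1}),\qquad A_k=I+\operatorname{diag}(\phi_{k+1})^{-1}\big(W_k-\operatorname{diag}(W_k\mathbf 1)\big).$$

For small $\bar\sigma$, we have $\phi_k\ge\theta_0d/2$ and $W^0/2\le W_k\le2W^0$ entrywise. Hence $A_k$ is row-stochastic, its diagonal entries are at least $3/4$, and its entries on edges are at least $W^0_{ij}/2$. Thus Assumption 3 holds. Also $\|A_k-I\|_\infty\le1/2$, so $\|A_k^{-1}\|_\infty\le2$. By construction,
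$$A_k^T\phi_{k+1}=\phi_{k+1}+W_k^T\mathbf 1-W_k\mathbf 1=\phi_k.$$
If $\sigma$ is constant, so is $A_k$.

Finally, take $f_i(x)=x^2/2+g_i^jx$ and any $\mathbf x^1$. Then $x^*=0$ and $G=g^j$. Lemma 2 applies, and $\beta_s^TG$ is exactly the summand in (14). Since $\mathbf y^k=D^{-1}(\mathbf x^k-A_k^{-1}\mathbf x^{k+1})$, we have $|w^k|\le C(E_k+E_{k+1})$. Summing (7) proves (14). ∎

**Lemma 6 (lower bound).** For every schedule with $T_k\to\infty$, there is a finite family $\mathcal F\subset\mathcal Q$ such that, for all $k$,
$$\omega_k\le C\max_{\mathcal I\in\mathcal F}\ \max_{k\le s\le k^++2}E_s(\mathcal I).\tag{15}$$
The same holds for $\omega_k^0$ with a family of static instances.

**Proof.** Write $\bar E_k$ for the double maximum over the family under consideration. Since $\sum_{s=k}^{k^+}\lambda_s\le C$, the sum in (14) over any subinterval of $[k,k^+]$ is at most $C\bar E_k$ in absolute value. We also use the following inequality for real diagonal matrices $\Lambda$:
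$$\|\Lambda\|\le C\Big(|q^T\Lambda g^1|+\sum_j|\mathbf 1^T\Lambda g^j|\Big).\tag{16}$$
Its right side is a norm. Indeed, if it vanishes, then $\Lambda=tI$ for some $t$, and $t\sum_i\alpha_i(g_i^1)^2=0$.

For the static claim, take $\mathcal I(B,j,0)$ for $j\in[n]$, together with $\mathcal I(B,1,\bar\sigma)$. The first $n$ instances show that every sum of $\delta_{j,s}$ over a subinterval of $[k,k^+]$, including every single term, is $O(\bar E_k)$. The last instance then gives $|\psi_{1,m}-\psi_{1,k}|\le C\bar E_k$ for $k\le m\le k^+$. Applying (16) to $\Lambda_m-\Lambda_k$ yields $\omega_k^0\le C\bar E_k$.

For the general claim, choose $B$ with $\chi_B\ne0$. This is possible because there is an edge $(1,i)$, and $q_1>0>q_i$, so moving a little weight from $B_{11}$ to $B_{i1}$ changes $q^TBd$. The compatible matrix $B'=(I+B)/2$ has $\chi_{B'}=\chi_B/2$. For each $j$ and each $\widetilde B\in\{B,B'\}$, add to the family the instance $\mathcal I(\widetilde B,j,\sigma)$ with $\sigma_1=0$ and
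$$\sigma_{s+1}=\bar\sigma\operatorname{sign}(\chi_{\widetilde B}\delta_{j,s}+\psi_{j,s+1}-\psi_{j,s}).$$
The sum of the terms $\theta_0\delta_{j,s}$ is already controlled, so (14) gives
$$\sum_{s=k}^{k^+}|\chi_{\widetilde B}\delta_{j,s}+\psi_{j,s+1}-\psi_{j,s}|\le C\bar E_k.$$
This holds for two distinct values of $\chi_{\widetilde B}$. By the triangle inequality,
$$\sum_{s=k}^{k^+}\big(|\delta_{j,s}|+|\psi_{j,s+1}-\psi_{j,s}|\big)\le C\bar E_k.$$
Apply (16) to $\Lambda_{s+1}-\Lambda_s$ for $k\le s<k^+$, and use $\|\Lambda_s-\lambda_sI\|=\max_j|\delta_{j,s}|/n$. This gives (15). ∎

### 3.2 Convergence Results

**Theorem 1.** For every schedule, the following are equivalent:

(i) $E_k\to0$ on every instance.

(ii) $E_k\to0$ on every instance in $\mathcal Q$.

(iii) $\sum_k\lambda_k=\infty$ and $\omega_k\to0$.

The equivalence also holds if (i) and (ii) are restricted to static instances and $\omega_k$ is replaced by $\omega_k^0$.

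**Proof.** Assume (iii). For any fixed $s_0$, the terms with $s\le s_0$ in (12) tend to zero, and the others are at most $\sup_{s>s_0}\Omega_s$. Letting $s_0\to\infty$ proves (i), which implies (ii).

Assume (ii), and suppose that $\sum_k\lambda_k<\infty$. Take a static instance in $\mathcal Q$ with $f_i(x)=\kappa x^2/2$ and $\mathbf x^1=\mathbf 1$. By (11), $\|\mathbf y^k\|\le C\sum_{s\le k}\rho^{k-s}\|\mathbf u^s\|$, with $C$ independent of $\kappa$. If $\|\mathbf x^s-\mathbf 1\|_\infty\le1/2$ for all $s\le K$, row stochasticity gives
$$\|\mathbf x^{K+1}-\mathbf 1\|_\infty\le\sum_{k\le K}\|D\mathbf y^k\|_\infty\le C\kappa\sum_{s\ge1}\lambda_s.$$
For small $\kappa$, the right side is at most $1/2$. By induction, the iterates stay away from $x^*=0$, a contradiction. Hence $T_k\to\infty$. Lemma 6 now gives (iii), since its families are finite. ∎

For common nonincreasing weights, $\omega_k=\lambda_k-\lambda_{k^+}\to0$. Such weights therefore guarantee convergence exactly when $\sum_k\lambda_k=\infty$, with no bound on the step sizes. This case contains Theorem 1 of Xie et al. (2025). For general weights with $\sum_k\lambda_k=\infty$, either $\sum_k\varepsilon_k<\infty$ or $\varepsilon_k=o(\lambda_k)$ is enough.

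**Theorem 2.** Let $T_k\to\infty$, and let $r_k>0$ be nonincreasing with $r_k\to0$. Suppose that for every $\gamma>0$ there is $C_\gamma$ such that
$$r_s\le C_\gamma\,\mathrm e^{\gamma(T_k-T_s)}r_k\qquad(s\le k).\tag{17}$$
Then $E_k=O(r_k)$ on every instance if and only if $\omega_k=O(r_k)$. Likewise, $E_k=O(r_k)$ on every static instance if and only if $\omega_k^0=O(r_k)$. In both cases, necessity already holds within $\mathcal Q$.

**Proof.** If $\Omega_s\le Cr_s$, then (17) bounds each term of the inner maximum in (12) by $Cr_k$. Taking $s=1$ in (17) also gives $\mathrm e^{-\gamma T_k}\le Cr_k$. Conversely, if $E_s=O(r_s)$ on the finite family of Lemma 6, monotonicity of $r$ bounds the right side of (15) by $Cr_k$. ∎

We next optimize over all schedules.

**Theorem 3.** Let $r_k>0$ be nonincreasing.

(a) If $\sum_kr_k<\infty$, then for every schedule, the bound $E_k=O(r_k)$ fails on some static instance in $\mathcal Q$.

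(b) If $\sum_kr_k=\infty$, and $r_k\ge k^{-J}$ for some $J$ and all large $k$, then some common decreasing schedule gives $E_k=O(r_k)$ on every instance.

**Proof.** (a) Suppose that the bound holds on all static instances in $\mathcal Q$. Theorem 1 gives $\sum_k\lambda_k=\infty$. Apply (14) to $\mathcal I(B,1,0)$ and $\mathcal I(B,1,\bar\sigma)$, and eliminate the sum of the $\delta_{1,s}$. For all $m\ge k$,
$$|\psi_{1,m}-\psi_{1,k}|\le C\Big(r_k+\sum_{s\ge k}\lambda_sr_s\Big).$$
Here $\psi_{1,m}\to0$, and $\psi_{1,k}=\sum_i\alpha_i(g_i^1)^2\lambda_{i,k}\ge n\lambda_k\min_i\alpha_i$. Therefore $\hat\lambda_k=\sup_{s\ge k}\lambda_s$ satisfies
$$\hat\lambda_k\le Cr_k+C\hat\lambda_k\sum_{s\ge k}r_s.$$
For large $k$, the last term is at most $\hat\lambda_k/2$. Hence $\lambda_k=O(r_k)$ is summable, a contradiction.

(b) Put $t_k=\min\{r_{2k},1/(2k)\}$, which is nonincreasing. If $\sum_kt_k$ were finite, then $kt_k\to0$. This would give $t_k=r_{2k}$ eventually, and so $\sum_kr_k<\infty$. Thus $\sum_kt_k=\infty$.

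Take $\Lambda_k=\lambda_kI$ with $\lambda_k=\exp(-\sum_{s<k}t_s)$. Then $\lambda_k\to0$ and $\lambda_k\ge(\mathrm ek)^{-1/2}$. Moreover,
$$\omega_k\le\sum_{s=k}^{k^+-1}\lambda_st_s\le2t_k.$$
In (12), an index $s\ge k/2$ contributes at most $2r_{2s}\le2r_k$. For $s<k/2$, we have $T_k-T_s\ge k\lambda_k/2\ge\sqrt k/4$. Hence $E_k\le C(r_k+\mathrm e^{-\gamma\sqrt k/4})=O(r_k)$. ∎

In particular, no schedule guarantees linear convergence, or even $E_k=O(k^{-1-\epsilon})$ with $\epsilon>0$.

## 4 Privacy Analysis

Following Xie et al. (2025), consider a curious agent $j$ that colludes with an eavesdropper. It knows its own weights and observes the net tracker outflow of agent $i$,
$$z_i^k=\sum_{l\ne i}[B_k]_{li}y_i^k-\sum_{l\ne i}[B_k]_{il}y_l^k.$$
As noted in that paper, the stacked outflows are $\mathbf z^k=(I-B_k)\mathbf y^k$, and (2) gives
$$\sum_{m<k}\mathbf z^m=\mathbf u^k-\mathbf y^k.\tag{18}$$
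The right side tends to zero, which was taken there to hide $\nabla f_i(x^*)$. A second summation recovers it.

**Theorem 4.** Suppose that $\sum_k\lambda_k=\infty$, and that either $\omega_k\to0$, or the instance is static and $\omega_k^0\to0$. Then, for all $i,j\in[n]$,
$$\nabla f_i(x^*)=\lim_{K\to\infty}\frac{\sum_{k=1}^K\sum_{m<k}z_i^m}{\sum_{k=1}^K\lambda_{j,k}}.\tag{19}$$

**Proof.** Write $T=T_{K+1}$. Split $[1,K]$ into consecutive windows $[k,k^+)$, the last possibly incomplete. There are at most $T+1$ windows. Since $\Omega_k\to0$,
$$\sum_{k\le K}\Lambda_k=TI+o(T).$$
Theorem 1 gives $E_k\to0$, so $\sum_{k\le K}\lambda_kE_k=o(T)$. By (3), $\sum_{k\le K}\mathbf u^k=TG+o(T)$. In view of (18), it remains to show that $Y=\sum_{k\le K}\mathbf y^k$ is $o(T)$.

If $\omega_k\to0$, the same splitting gives $\sum_{k\le K}\varepsilon_k=o(T)$, and summing (10) proves the claim.

In the static case, $\mathbf 1^TY=\mathbf 1^T\sum_{k\le K}\mathbf u^k=o(T)$. Also, $(I-B)Y=\mathbf u^{K+1}-\mathbf y^{K+1}$ is bounded by (3) and (10). The kernel of $I-B$ is spanned by $\pi$, and $\mathbf 1^T\pi=1$. Hence the linear map $Y\mapsto((I-B)Y,\mathbf 1^TY)$ is injective, and $Y=o(T)$. ∎

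The estimator (19) needs none of agent $i$'s weights, step sizes or mixing coefficients. Thus WGT reveals $\nabla f_i(x^*)$ in the same limiting sense as ordinary gradient tracking, contrary to the claim in Section 2.3 of Xie et al. (2025). We make no claim about exact recovery after finitely many iterations.

## 5 Illustrative Examples

We first treat the form of weights used in the experiments of Xie et al. (2025), allowing each agent its own offset.

**Corollary 1.** Let $\lambda_{i,k}=1/(k^b+\ell_i)$, with $0<b<1$ and $\ell_i\ge0$.

(a) If the offsets are equal, then $E_k=O(1/k)$ on every instance. Otherwise, $E_k=O(k^{-b})$ on every instance. In each case, $O$ cannot be replaced by $o$, even for static instances in $\mathcal Q$.

(b) Suppose that the offsets are equal, the instance is static, and $f$ is twice continuously differentiable near $x^*$. With $H=\nabla^2f(x^*)$,
$$\lim_{k\to\infty}k(x_i^k-x^*)=\frac b\theta\,h^TGH^{-1}\qquad(i\in[n]).\tag{20}$$

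**Proof.** We have $k^+/k\to1$. Since $k\lambda_k\to\infty$, both $1/k$ and $k^{-b}$ satisfy (17). For equal offsets, $\lambda_s-\lambda_{s+1}\sim b\lambda_s/s$, so $\omega_k=\omega_k^0\sim b/k$. For unequal offsets with mean $\bar\ell$,
$$\lambda_{i,s}-\lambda_s=(\bar\ell-\ell_i+o(1))s^{-b}\lambda_s,\qquad\|\Lambda_{s+1}-\Lambda_s\|=O(\lambda_s/s).$$
Thus $\omega_k$ and $\omega_k^0$ both have order $k^{-b}$. Theorem 2 and Lemma 6 give (a).

For (b), assume $x^*=0$ and call the right side of (20) $\xi$. Assumption 2 implies $H\succeq\mu I$. By (a) and (10), $\|\mathbf x^k-\mathbf 1w^k\|=o(1/k)$ and $w^k=O(1/k)$. Here $c_k=\theta\lambda_k\mathbf 1$ and $\beta_k=(\lambda_{k+1}-\lambda_k)h$, so (7) becomes
$$w^{k+1}=w^k-\theta\lambda_k(w^k-\xi/k)H+o(\lambda_k/k).$$
Since $1/k=o(\lambda_k)$, the numbers $a_k=\|kw^k-\xi\|$ eventually satisfy
$$a_{k+1}\le(1-\theta\mu\lambda_k/2)a_k+o(\lambda_k).$$
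As $\sum_k\lambda_k=\infty$, it follows that $a_k\to0$. ∎

The limit (20) is proportional to $b$, which agrees with the observation of Xie et al. that slower decay improves convergence. Multiplying all step sizes by a constant scales $h$ and $\theta$ equally, so it leaves the limit unchanged.

The two conditions in Theorem 1 differ even for common weights. Let $\lambda_k=(2+(-1)^k)/\sqrt k$. Then $\omega_k^0\to0$, whereas $\varepsilon_k\ge2\lambda_k/3$ gives $\omega_k\ge2/3$. This schedule converges on every static instance. On every strongly connected graph, however, it fails for some quadratic problem and some time-varying mixing matrices, however small the step sizes are.

Finally, Theorem 3(a) concerns bounds that hold at every iteration, and selected iterates can be much more accurate. Take the common weights $\lambda_k=1/(j+1)$ for $2^j\le k<2^{j+1}$, and put $k_j=3\cdot2^{j-1}$. For large $j$, we have $\omega_s=0$ whenever $2^j\le s\le k_j$. Hence (12) gives, on every instance,
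$$E_{k_j}\le C\exp\Big(-\frac{\gamma k_j}{3(j+1)}\Big).$$
At these prescribed iterations, convergence is linear up to a logarithmic factor in the exponent.

## 6 Conclusions

We have characterized the vanishing weights, common or agent-dependent, for which weighted gradient tracking converges on every admissible instance. A single window quantity decides both convergence and the worst-case rate, and no summable monotone rate can be guaranteed. Under the same condition, the local gradients at the optimum can be recovered from the messages. The constants in our bounds depend on the instance and the schedule, and they may be large when the step sizes are large. Their dependence on the network, and the exact condition for objectives that are merely convex, remain open.
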